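# MARKOV DECISION PROGRAMMING – A SHORT PROOF OF THE MOMENT OPTIMALITY THEOREM FOR THE FIRST-PASSAGE MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu and Liu characterized the $k$-moment optimal policies of the first-passage model with countable state and action sets, bounded rewards and uniform absorption. We give a short, self-contained proof that treats all $k$ moments at once, by one telescoping identity in an ordered ring of truncated power series. The same identity gives the reduction to stationary policies and, for finite state and action sets, the policy improvement algorithm.

## 1. Introduction

Jaquette [5] introduced moment optimality for finite discounted Markov decision processes and studied it through the Laplace transform of the return. Moment formulas appear in Sobel [11]. The connection with utility criteria is treated by Kadota, Kurano and Yasuda [6] and, for finite discounted models, by Bäuerle, Pitera and Stettner [1]. For two moments in a finite first-passage model, Piribauer, Sankur and Baier [10] give a short argument: they delete the actions that are not mean-optimal and solve a second expected reward problem.

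Liu and Liu [8] treated any number of moments in the countable first-passage model, under Assumption A below. Their main theorem [8, Theorem 2.6] says that a policy is $k$-moment optimal exactly when it uses only actions from certain sets $A_k^*(i)$. Their proof is the only one we know in this generality. It imports the first-moment theory of [7], carries four assertions through an induction on $k$ with inner inductions on time, and then needs another induction on $k$ for sufficiency.

Our proof needs no first-moment theory, fixed point theorem or optimality principle. Apart from unwinding the recursive definitions, it has no induction on $k$. We regard the Laplace variable $z$ as a positive infinitesimal with $z^{k+1}=0$. The difference between the moments of a policy and the optimal moments then becomes an expected sum of nonpositive terms. This sum vanishes exactly when each term vanishes almost surely, which is the theorem.

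The ingredients have earlier sources. Encoding the signed moments by a Laplace transform is Jaquette's idea [5], and the multiplicative one-step operator is that of Howard and Matheson [4]. Lexicographically ordered series in the interest rate were used for sensitive discount optimality by Miller and Veinott [9] and by Dekker and Hordijk [2]. Our ring, with a different order, is a moment semiring in the sense of [12]. The telescoping argument is the classical one behind the thrifty and equalizing strategies of Dubins and Savage [3]. Our contribution is to combine these into a direct proof. No result of these works is assumed.

The main theorem is Theorem 2.2, and the work for it is done in Lemma 2.2 and Theorem 2.1. Theorems 2.3 and 2.4 concern stationary policies. Section 3 gives the algorithm for finite models.

The model is that of [8]. The state space $S$ and the action set $A$ are nonempty and at most countable, $0\in S$, and $S_0=S\setminus\{0\}$. Taking action $a$ in state $i$ earns $r(i,a)$, where $|r(i,a)|\le M$, and leads to state $j$ with probability $q(j|i,a)$. For every $a$ we have $r(0,a)=0$ and $q(0|0,a)=1$.

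Let $\Pi$ be the set of all randomized, history-dependent policies $\pi=(\pi_0,\pi_1,\dots)$. Let $F$ be the set of maps $f:S\to A$, and let $f^\infty$ be the stationary policy determined by $f$. We write $X_t,\Delta_t$ for the state and action at stage $t$, and $P^i_\pi,E^i_\pi$ for probability and expectation under $\pi$ when $X_0=i$. A history $h_n=(i_0,a_0,\dots,i_n)$ is *realizable* under $\pi$ if it has positive $P^{i_0}_\pi$-probability. The following is in force throughout.

**ASSUMPTION A.** For some $\alpha>0$ and some integer $N\ge1$, we have $P^i_\pi\{X_N=0\}\ge\alpha$ for all $\pi\in\Pi$ and $i\in S_0$.

Put
$$\tau=\inf\{t\ge 0:X_t=0\},\qquad Y_t=\sum_{s<t}r(X_s,\Delta_s).$$
The total reward is $Y_\tau$, and $|Y_t|\le M\tau$ for all $t$.

**LEMMA 1.1.** *We have $E^i_\pi\tau\le N/\alpha$, and $\sup_{\pi,i}E^i_\pi\tau^p<\infty$ for every $p\ge1$.*

PROOF. Given the history up to stage $nN$, the remaining decisions form a policy, to which Assumption A applies. Hence $P^i_\pi\{\tau>nN\}\le(1-\alpha)^n$. Both claims follow by summing this geometric tail. ∎

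## 2. The moment optimal problem

We first recall the definitions of [8]. Where a recursion there leaves a set undefined, we take that set to be empty.

**DEFINITION 2.1.** For $n\ge0$ let $M_n(\pi,i)=(-1)^{n+1}E^i_\pi Y_\tau^n$. Let $M_n(\pi)=(M_n(\pi,i))_{i\in S}$ and $M^k(\pi)=(M_0(\pi),\dots,M_k(\pi))$. Write $M^k(\pi)\ge M^k(\sigma)$ if the two are equal, or if, for the least $n$ with $M_n(\pi)\ne M_n(\sigma)$, we have $M_n(\pi,i)\ge M_n(\sigma,i)$ for all $i$. The sets of *$k$-moment optimal* and of *moment optimal* policies are
$$\Pi(k)=\{\pi: M^k(\pi)\ge M^k(\sigma)\text{ for all }\sigma\in\Pi\},\qquad \Pi(\infty)=\bigcap_{k}\Pi(k).$$

By Lemma 1.1, each $M_n(\pi,i)$ is bounded uniformly in $\pi$ and $i$.

**DEFINITION 2.2.** Let $M_0^*(i)=-1$ and $\Pi(0,i)=\Pi$. For $n\ge1$ with $\Pi(n-1,i)\neq\emptyset$, let
$$M_n^*(i)=\sup_{\pi\in\Pi(n-1,i)}M_n(\pi,i),$$
and let $\Pi(n,i)$ be the set of policies in $\Pi(n-1,i)$ that attain this supremum.

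**DEFINITION 2.3.** Let $A_0^*(i)=A$. For $n\ge1$ with $\Pi(n-1,j)\ne\emptyset$ for all $j$, let
$$R_n(i,a)=\sum_{p=0}^{n-1}\binom np(-r(i,a))^{n-p}\sum_{j\in S}q(j|i,a)M_p^*(j),$$
and let $A_n^*(i)$ be the set of maximizers of $R_n(i,a)+\sum_jq(j|i,a)M_n^*(j)$ over $a\in A_{n-1}^*(i)$. Let $A^*_\infty(i)=\bigcap_nA_n^*(i)$.

Fix an integer $k\ge1$. We work in the ring $K=\mathbb R[z]/(z^{k+1})$ and write
$$e^{-zy}=\sum_{n=0}^k(-y)^n\frac{z^n}{n!},\qquad \omega=\frac{z^k}{k!}.$$
Then $e^{-z(x+y)}=e^{-zx}e^{-zy}$. Infinite sums and expectations are taken coefficientwise. Call a nonzero element of $K$ positive if its lowest nonzero coefficient is positive. This defines a total order, compatible with addition, with three elementary properties.

* **(O1)** Multiplication by $e^{-zy}$ leaves the lowest nonzero term unchanged. It therefore preserves strict and weak inequalities and fixes $\omega$.
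* **(O2)** If $\xi$ is an integrable $K$-valued function on a measure space and $\xi\ge0$ a.e., then $\int\xi\ge0$, with equality only if $\xi=0$ a.e. Indeed, the lowest coefficient of $\xi$ that is not a.e. zero is a.e. nonnegative, so its integral is positive.
* **(O3)** If $x\le\epsilon\omega$ for every real $\epsilon>0$, then $x\le0$. If $-\epsilon\omega\le x\le0$, then $x=c\,\omega$ for a real $c\in[-\epsilon,0]$.

Define
$$m(\pi,i)=-E^i_\pi e^{-zY_\tau}=\sum_{n=0}^kM_n(\pi,i)\frac{z^n}{n!}.$$
Definition 2.2 maximizes these coefficients in turn, so $\Pi(k,i)$ is the set of maximizers of $m(\cdot,i)$. From Definition 2.1,
$$m(\pi,i)\ge m(\sigma,i)\ \text{ for all } i\quad\Longrightarrow\quad M^k(\pi)\ge M^k(\sigma).\tag{2.1}$$
Let $a\sigma$ be the policy that takes action $a$ at stage $0$ and then starts $\sigma$ afresh from $X_1$. Conditioning on $X_1$ gives
$$m(a\sigma,i)=e^{-zr(i,a)}\sum_{j\in S}q(j|i,a)\,m(\sigma,j).\tag{2.2}$$

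**LEMMA 2.1.** $\Pi(k)=\bigcap_{i\in S}\Pi(k,i)$.

PROOF. The inclusion $\supset$ follows from (2.1). Conversely, let $\pi\in\Pi(k)$, $\sigma\in\Pi$ and $i\in S$. Let $\sigma'$ follow $\sigma$ if $X_0=i$, and $\pi$ otherwise. The moments of $\pi$ and $\sigma'$ can differ only at $i$, so $M^k(\pi)\ge M^k(\sigma')$ says that $m(\pi,i)\ge m(\sigma,i)$. ∎

Call $u:S\to K$ *admissible* if its coefficients are bounded and $u(0)=-1$. Every $m(\pi,\cdot)$ is admissible. For admissible $u$ put
$$Du(i,a)=e^{-zr(i,a)}\sum_{j\in S}q(j|i,a)u(j)-u(i).$$
Note that $Du(0,a)=0$.

**LEMMA 2.2.** *Let $u$ be admissible, $\pi\in\Pi$ and $i\in S$. Then*
$$m(\pi,i)-u(i)=E^i_\pi\sum_{t=0}^\infty e^{-zY_t}Du(X_t,\Delta_t).\tag{2.3}$$
*In particular, if $Du(X_t,\Delta_t)\le0$ a.s. for all $t$, then $m(\pi,i)\le u(i)$, with equality if and only if $Du(X_t,\Delta_t)=0$ a.s. for all $t$. The same holds with both inequalities reversed.*

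PROOF. Let $Z_t=e^{-zY_t}u(X_t)$. Given the history up to stage $t$ and the action $\Delta_t$, the increment $Z_{t+1}-Z_t$ has conditional mean $e^{-zY_t}Du(X_t,\Delta_t)$. Hence
$$E^i_\pi Z_T-u(i)=E^i_\pi\sum_{t<T}e^{-zY_t}Du(X_t,\Delta_t).$$
The terms with $t\ge\tau$ vanish, and $Z_T=-e^{-zY_\tau}$ for $T\ge\tau$. The coefficients of $Z_T$ and of each term are at most a constant times $(1+\tau)^k$ in absolute value. Since $(1+\tau)^{k+1}$ is integrable by Lemma 1.1, dominated convergence gives (2.3). The remaining claims follow from (O1) and from (O2), applied to the product of $P^i_\pi$ and counting measure in $t$. ∎

**THEOREM 2.1.** *Let $k\ge1$, and suppose that $\Pi(k-1,j)\ne\emptyset$ for all $j\in S$.*

(1) *For every $i$, the set $A^*_{k-1}(i)$ is nonempty and*
$$M_k^*(i)=\sup_{a\in A_{k-1}^*(i)}\Big\{R_k(i,a)+\sum_{j\in S}q(j|i,a)M_k^*(j)\Big\}.$$

(2) *For every $i$, we have $\pi\in\Pi(k,i)$ if and only if $P^i_\pi\{\Delta_t\in A_k^*(X_t)\}=1$ for all $t$.*

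(3) *For every $\epsilon>0$ there is $f\in F$ such that, for all $i$, we have $f(i)\in A^*_{k-1}(i)$ and $M_k(f^\infty,i)\ge M_k^*(i)-\epsilon N/\alpha$.*

PROOF. The function $v(i)=\sum_{n=0}^kM_n^*(i)z^n/n!$ is admissible. By Definition 2.2, $m(\pi,i)\le v(i)$ for every $\pi$, with equality exactly when $\pi\in\Pi(k,i)$.

Let $\epsilon>0$. For each $j$ choose a policy in $\Pi(k-1,j)$ that comes within $\epsilon$ of the supremum $M_k^*(j)$, and let $\sigma$ follow that policy when $X_0=j$. Then $m(\sigma,j)\ge v(j)-\epsilon\omega$ for all $j$. By (2.2), (O1) and (O2),
$$Dv(i,a)-\epsilon\omega\le m(a\sigma,i)-v(i)\le0.$$
Since $\epsilon$ is arbitrary, (O3) gives
$$Dv(i,a)\le0\qquad\text{for all } i,a.\tag{2.4}$$
Lemma 2.2 now yields
$$\pi\in\Pi(k,i)\iff Dv(X_t,\Delta_t)=0\quad P^i_\pi\text{-a.s. for all }t.\tag{2.5}$$

Next apply (2.3) to $\sigma$ and $v$. All terms are nonpositive, so keeping only the first gives
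$$-\epsilon\omega\le m(\sigma,i)-v(i)\le\sum_{a\in A}\sigma_0(a|i)\,Dv(i,a).$$
By (O2), we cannot have $Dv(i,a)<-\epsilon\omega$ for every $a$. So for each $i$ there is an action $f(i)$ with
$$-\epsilon\omega\le Dv(i,f(i))\le0.\tag{2.6}$$

It remains to read off coefficients. Multiplying out gives $Dv=\sum_{n=1}^kd_nz^n/n!$, where
$$d_n(i,a)=R_n(i,a)+\sum_{j\in S}q(j|i,a)M_n^*(j)-M_n^*(i).$$
Let $B_n(i)=\{a:d_1(i,a)=\dots=d_n(i,a)=0\}$, with $B_0(i)=A$. By (2.4), $d_n(i,\cdot)\le0$ on $B_{n-1}(i)$. By (2.6) and (O3), $f(i)\in B_{k-1}(i)$ and $d_k(i,f(i))\ge-\epsilon$. Since $\epsilon$ is arbitrary, the supremum of $d_n(i,\cdot)$ over $B_{n-1}(i)$ is $0$ for each $1\le n\le k$, and $B_n(i)$ is the set of maximizers. This is the recursion of Definition 2.3, so
$$A_n^*(i)=B_n(i),\qquad 0\le n\le k.\tag{2.7}$$

Part (1) is the statement just proved about the supremum for $n=k$. Part (2) is (2.5), because $B_k(i)=\{a:Dv(i,a)=0\}$. Finally, (2.3) and (2.6) give
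$$-\epsilon\,(E^i_{f^\infty}\tau)\,\omega\le m(f^\infty,i)-v(i)\le0,$$
and (3) follows from (O3) and Lemma 1.1. ∎

**THEOREM 2.2** ([8, Theorem 2.6 and Corollary 2.4]). *Let $1\le k\le\infty$. A policy $\pi$ belongs to $\Pi(k)$ if and only if, for every $n\ge 0$ and every history $h_n=(i_0,a_0,\dots,i_n)$ realizable under $\pi$, all actions $a$ with $\pi_n(a|h_n)>0$ lie in $A_k^*(i_n)$.*

PROOF. Let $k$ be finite. If some $\Pi(k-1,j)$ is empty, then so are $\Pi(k)$ (by Lemma 2.1) and all $A_k^*(i)$, and no policy satisfies either condition. Otherwise, since there are only countably many histories, the stated condition says that $P^i_\pi\{\Delta_t\in A_k^*(X_t)\}=1$ for all $i$ and $t$. Apply Theorem 2.1(2) and Lemma 2.1. The case $k=\infty$ follows by intersecting over finite $k$. ∎

This completes the proof of the main theorem. We now derive the results on stationary policies.

**THEOREM 2.3** ([8, Theorems 2.7 and 2.9]).

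(1) *Let $1\le k\le\infty$. Then $\Pi(k)\ne\emptyset$ if and only if $A_k^*(i)\neq\emptyset$ for all $i$. In that case $f^\infty\in\Pi(k)$ whenever $f(i)\in A_k^*(i)$ for all $i$.*

(2) *If $A$ is finite, some stationary policy is moment optimal.*

PROOF. (1) If $\pi\in\Pi(k)$, Theorem 2.2 with $n=0$ shows that each $A_k^*(i)$ is nonempty. For the converse and the last assertion, apply Theorem 2.2 to $f^\infty$.

(2) If $\Pi(k-1)\ne\emptyset$, then Theorem 2.1(1) applies and its supremum is attained. So all $A_k^*(i)$ are nonempty, and $\Pi(k)\ne\emptyset$. Since $\Pi(0)=\Pi$, the sets $A_k^*(i)$, $k\ge0$, form a decreasing sequence of nonempty finite sets. Hence $A^*_\infty(i)\ne\emptyset$ for all $i$, and (1) applies. ∎

By Theorems 2.1(1) and 2.3(1) and Lemma 2.1, the hypothesis of Theorem 2.1 is equivalent to the one used in [8], that $A^*_{k-1}(j)\neq\emptyset$ for all $j$. Thus Theorem 2.1 contains [8, Theorems 2.2–2.4]. This includes the optimality principle, since the condition in Theorem 2.1(2) survives conditioning on a realizable history.

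From now on $k$ is finite. For $f\in F$ write $u_f=m(f^\infty,\cdot)$. Taking $\sigma=f^\infty$ and $a=f(i)$ in (2.2) gives
$$Du_f(i,f(i))=0,\qquad i\in S.\tag{2.8}$$

**THEOREM 2.4.** *Let $k\ge1$ and $f\in F$.*

(1) *If $g\in F$ and $Du_f(i,g(i))\ge0$ for all $i$, then $u_g(i)\ge u_f(i)$ for all $i$. The inequality is strict at each $i$ where $Du_f(i,g(i))>0$.*

(2) *The following are equivalent:* (a) $f^\infty\in\Pi(k)$; (b) $M^k(f^\infty)\ge M^k(g^\infty)$ *for all* $g\in F$; (c) $Du_f(i,a)\le0$ *for all* $i,a$.

(3) *Suppose that $f^\infty\in\Pi(k-1)$. If $a\in A^*_{k-1}(i)$, then*
$$Du_f(i,a)=\Big\{R_k(i,a)+\sum_{j\in S}q(j|i,a)M_k(f^\infty,j)-M_k(f^\infty,i)\Big\}\,\omega .$$
*If $a\notin A^*_{k-1}(i)$, then $Du_f(i,a)$ is less than every real multiple of $\omega$.*

PROOF. (1) Apply Lemma 2.2 to $u_f$ and $g^\infty$.

(2) Clearly (a) implies (b), and (c) implies (a) by Lemma 2.2 and (2.1). If (c) fails at $(i,a)$, let $g(i)=a$ and $g=f$ elsewhere. By (2.8), (1) and (2.1), we have $M^k(g^\infty)\ge M^k(f^\infty)$ without equality. So (b) fails.

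(3) The functions $u_f$ and $v$ agree in degrees below $k$, and hence so do $Du_f$ and $Dv$. By (2.4) and (2.7), these lower terms vanish if $a\in A^*_{k-1}(i)$, and otherwise the first nonzero one is negative. Multiplying out gives the stated term of degree $k$. ∎

The implication (b)⇒(a) is [8, Theorem 2.8]: a stationary policy that is $k$-moment optimal among stationary policies is so among all policies. Applying it for every $k$ gives the same for moment optimality. By (3), the implication (c)⇒(a) contains [8, Theorem 2.10], and (1) contains [8, Theorem 3.2].

**REMARK.** When $S$ is infinite, $z$ cannot in general be replaced by one small positive number, as it can in the finite discounted setting of [1]. Let states $1$ and $2$ pay $+1$ and $-1$ and lead to $0$. In each state $i\ge3$, let one action pay $0$ and lead to $0$, and let the other pay $1/i$ and lead to $1$ or $2$ with equal probabilities. Moment optimality requires the second action in every such state. Yet for each real $z>0$, its value $-e^{-z/i}\cosh z$ is below the value $-1$ of the first action for all large $i$.

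## 3. Algorithm

In this section $S$ and $A$ are finite. The moments of a stationary policy are obtained from successive linear systems.

**THEOREM 3.1.** *Let $f\in F$ and $n\ge1$. The system*
$$x(i)-\sum_{j\in S_0}q(j|i,f(i))x(j)=\sum_{p=0}^{n-1}\binom np(-r(i,f(i)))^{n-p}\sum_{j\in S}q(j|i,f(i))M_p(f^\infty,j),\quad i\in S_0,\tag{3.1}$$
*has $x(i)=M_n(f^\infty,i)$ as its only solution.*

PROOF. Take $k=n$ and put $x(0)=0$. Let $u$ be obtained from $u_f$ by replacing $M_n(f^\infty,\cdot)$ with $x$. In view of (2.8), the system says that $Du(i,f(i))=0$ for all $i$. This holds for $u=u_f$, and by (2.3) it forces $u=u_f$. ∎

Fix $k\ge1$ and any $f_0\in F$. Given $f_n$, choose $f_{n+1}(i)$, for each $i$, to maximize $Du_{f_n}(i,a)$ over $a\in A$ in the order of $K$.

**THEOREM 3.2.** *The sequence $(f_n)$ has the following properties.*

(1) $u_{f_{n+1}}(i)\ge u_{f_n}(i)$ *for all $n$ and $i$.*

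(2) $u_{f_{n+1}}=u_{f_n}$ *for some $n$.*

(3) *For any such $n$, we have $f_n^\infty\in\Pi(k)$.*

PROOF. By (2.8), each maximum $Du_{f_n}(i,f_{n+1}(i))$ is nonnegative, so Theorem 2.4(1) gives (1). Since $F$ is finite, (2) follows. If $u_{f_{n+1}}=u_{f_n}$, the strict part of Theorem 2.4(1) shows that all these maxima are zero. Theorem 2.4(2) then gives (3). ∎

A $k$-moment optimal stationary policy is therefore found in finitely many steps as follows.

1. Start with any $f\in F$.
2. Compute $u_f$ by solving (3.1) for $n=1,\dots,k$.
3. If $Du_f(i,a)\le0$ for all $i,a$, stop. Then $f^\infty\in\Pi(k)$ and, by (2.7), $A_k^*(i)=\{a:Du_f(i,a)=0\}$.
4. Otherwise replace each $f(i)$ by a maximizer of $Du_f(i,\cdot)$ and return to step 2.

The iteration of [8, Theorem 3.3] is the special case $f_0^\infty\in\Pi(k-1)$. Indeed, if $f_n^\infty\in\Pi(k-1)$, Theorem 2.4(3) shows that the maximizers of $Du_{f_n}(i,\cdot)$ are exactly the maximizers of
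$$R_k(i,a)+\sum_{j\in S}q(j|i,a)M_k(f_n^\infty,j)$$
over $A^*_{k-1}(i)$. This is the rule used in [8]. Moreover $f_{n+1}^\infty\in\Pi(k-1)$, trivially if $k=1$ and by Theorem 2.3(1) otherwise, so Theorem 3.2(1) reads $M_k(f_{n+1}^\infty,i)\ge M_k(f_n^\infty,i)$. Running this special case for the orders $1,2,\dots,k$ in turn gives the algorithm of [8].
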